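# Functional Pruning for Online Changepoint Detection Beyond Exponential Family Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FOCuS algorithm computes the likelihood-ratio test for a change online by discarding changepoint locations that can never again be optimal. In a one-parameter exponential family, one pruning rule serves every value of the pre-change parameter and leaves about $2\log T$ locations at time $T$. We ask which other models share this property. For smooth one-parameter models with concave log-likelihood, we show that the expected number of locations that are optimal for some pair of parameters is $O(\log^2T)$. It has exactly this order whenever the log-density, viewed as a curve, has non-zero torsion. The models without torsion are the exponential families in which each observation carries a weight. We then show that maximising out the pre-change parameter before pruning leaves $(1+o(1))\log T$ locations on average, with or without torsion. This halves the count even for Gaussian data, and for location models no exact pruning rule has a smaller leading term.

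## 1 Introduction

Many monitoring systems must decide, after each observation, whether the distribution of their data has changed. The likelihood-ratio test is a standard choice (Page, 1954; Lorden, 1971), but it maximises over every past location of the change. Whether it can be run on a long stream depends on how many of these locations can safely be forgotten.

For a change in a Gaussian mean, the FOCuS algorithm of Romano et al. (2023) keeps $O(\log T)$ locations on average. Ward et al. (2024) extend it to one-parameter exponential families. They observe that pruning depends only on the order of certain roots, and that this order is the same for all pre-change parameters. So about $2\log T$ locations serve all parameter values at once. With a $d$-dimensional sufficient statistic, the analogous convex hull rule keeps order $\log^dT$ locations (Pishchagina et al., 2025). These rules underlie current software (Romano et al., 2026).

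Functional pruning itself does not need an exponential family. Romano et al. (2023) apply it to robust losses, and Rigaill (2015, Appendix B) obtains a logarithmic bound for a uniform model. However, we know of no result giving the number of locations kept in a general smooth model, such as the logistic location model, when the pre-change parameter is unknown.

In this paper we ask whether the invariance found by Ward et al. characterises exponential families, and what is lost without it. We show that the loss is a factor of order $\log T$, whatever the dimension of the sufficient statistic, with a constant governed by the length of a curve on a sphere. The models that avoid the loss form a class slightly larger than the exponential families. Finally, we show that a different pruning rule removes the loss, and asymptotically keeps no more locations than when the pre-change parameter is known.

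## 2 Background

### 2.1 Problem Statement

Let $f(x\mid\theta)$, $\theta\in\Theta=[a,b]$, be positive densities with respect to a common measure. Write $\lambda(x,\theta)=\log f(x\mid\theta)$, use dots for derivatives in $\theta$, and put $\ell_\tau(\theta)=\sum_{t\le\tau}\lambda(x_t,\theta)$. For a finite set $A$ of times, define

$$g(x;u,v)=\frac{\lambda(x,v)-\lambda(x,u)}{v-u},\qquad G_A(u,v)=\sum_{t\in A}g(x_t;u,v),$$

with $g(x;u,u)=\dot\lambda(x,u)$ and $G_\tau=G_{(0,\tau]}$. These functions are symmetric in $u$ and $v$. The log-likelihood for a change from $u$ to $v$ at $\tau\in\{0,\dots,T\}$ is

$$\ell(x_{1:T}\mid u,v,\tau)=\ell_T(v)-(v-u)G_\tau(u,v).\tag{1}$$

We study the cost of monitoring before any change occurs, and assume the following throughout.

**(A1)** On an open interval containing $\Theta$, $\lambda(x,\cdot)$ is infinitely differentiable and $\ddot\lambda<0$. For each $j\ge3$ there is a constant $C_j$ with $|\partial_\theta^j\lambda|\le C_j|\ddot\lambda|$.

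**(A2)** The data are independent draws from a distribution $P$ with a positive density, not necessarily in the model. There is a $\theta^*\in(a,b)$ with $E\dot\lambda(X,\theta^*)=0$, and $\dot\lambda(X,\theta^*)$ and $\ddot\lambda(X,\theta^*)$ have moments of all orders.

**(A3)** There are $C,\kappa>0$ such that $P(|g(X;u,v)-y|\le\epsilon)\le C\epsilon^\kappa$ for all $u,v\in\Theta$, $y\in\mathbb R$ and $\epsilon>0$.

For data drawn from the model, these hold for the Gaussian mean, Gaussian variance and Gamma scale models in their natural parameters. Section 6 gives examples that are not one-parameter exponential families.

### 2.2 FOCuS for Concave Log-likelihoods

By (1), the best location for an up-change minimises $G_\tau(u,v)$ over $\tau$, and the best location for a down-change maximises it. We call such a $\tau$ a *minimiser* or *maximiser* at $(u,v)$.

For non-empty $A$, the function $G_A(u,\cdot)$ is strictly decreasing. Denote its root by $r_A(u)$; Appendix A.1 extends $\lambda$ beyond $\Theta$ so that the root always exists. Then $\tau$ is a minimiser at $(u,v)$ if and only if

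$$\underline r_\tau(u):=\max_{\sigma<\tau}r_{(\sigma,\tau]}(u)\ \le\ v\ \le\ \min_{\tau<\sigma\le T}r_{(\tau,\sigma]}(u)=:\overline r_\tau(u),\tag{2}$$

where $\underline r_0=-\infty$ and $\overline r_T=\infty$. It is the unique minimiser when both inequalities are strict. So, for a fixed pre-change parameter, we can prune by comparing roots as in FOCuS, keeping one list for each direction of change.

**Proposition 1.** *For a known pre-change parameter in $(a,b)$, the expected total length of the two lists is at most $\log T+3$. It is $\log T+O(1)$ when that parameter is $\theta^*$.*

This is a consequence of the combinatorial lemma of Spitzer (1956) and Brunk (1964); see Appendix A.2.

## 3 Pruning for All Pre-change Parameters

When the pre-change parameter is unknown, Ward et al. (2024) keep the locations that are optimal for some pair of parameters. Let $\Delta=\{(u,v):a\le u\le v\le b\}$. Let $\mathcal I_T^+$ be the set of locations that are the unique minimiser somewhere in $\Delta$, and define $\mathcal I_T^-$ likewise for maximisers. The number of curves stored is

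$$N_T=|\mathcal I_T^+|+|\mathcal I_T^-|.$$

In an exponential family the root curves $r_A$ of different segments do not cross. In general they can, and a crossing can bring a new location into the list. Most crossings occur near the parameter pairs at which the random walk $G_\tau$ has no drift.

Let $\mu=Eg(X;\cdot,\cdot)$ and let $r(u)$ be the root of $\mu(u,\cdot)$. The set $J=\{u:(u,r(u))\in\Delta\}$ is an interval $[a',\theta^*]$ with $a'<\theta^*$. With $\|\cdot\|$ the norm of $L^2(P)$, define

$$\psi_u=\frac{g(\cdot\,;u,r(u))}{\|g(\cdot\,;u,r(u))\|},\qquad u\in J.$$

This is a smooth curve on the unit sphere, made up of the standardised log-likelihood ratios that have mean zero. Let $J_0$ be the set of $u\in J$ such that $\psi_{u'}\ne\psi_u$ for all $u'<u$ in $J$, and put

$$L=\int_J\|\partial_u\psi_u\|\,du,\qquad L_0=\int_{J_0}\|\partial_u\psi_u\|\,du.$$

Thus $L$ is the length of the curve, and $L_0$ is its length when retraced parts are counted once.

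**Theorem 2.** *We have*

$$\frac{L_0}{\pi}\le\liminf_{T\to\infty}\frac{EN_T}{\log^2T}\le\limsup_{T\to\infty}\frac{EN_T}{\log^2T}\le\frac L\pi .$$

*In particular, if $u\mapsto\psi_u$ is one-to-one then $EN_T\sim(L/\pi)\log^2T$.*

**Proof:** See Appendices A.3 and A.4.

The proof combines cyclic counting, as used for faces of convex hulls by Barndorff-Nielsen and Baxter (1963) and Vysotsky and Zaporozhets (2018), with the arc-length form of Rice's formula (Edelman and Kostlan, 1995). Unlike for a convex hull, a location can be optimal on several separate regions. The lower bound requires showing that this is rare unless $\psi$ retraces itself.

## 4 Weighted Exponential Family Models

We call the model a *weighted exponential family* if, outside a null set of $x$,

$$f(x\mid\theta)=\exp[\alpha(\theta)\gamma(x)-\beta(\theta)\omega(x)+\delta(x)],\qquad\omega(x)>0.\tag{3}$$

The case $\omega=1$ gives the usual exponential families. Gaussian regression through the origin with a random covariate is an example where $\omega$ varies. Under (3), the sign of $G_A$ depends on the data only through $\sum_A\gamma(x_t)/\sum_A\omega(x_t)$, which replaces the segment average used by Ward et al.

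**Theorem 3.**

1. *For a weighted exponential family, $EN_T=2\log T+O(1)$.*
2. *If $\dot\lambda(\cdot,\theta)$, $\ddot\lambda(\cdot,\theta)$ and $\dddot\lambda(\cdot,\theta)$ are linearly independent in $L^2(P)$ at $\theta=\theta^*$, then $L_0>0$. Hence $EN_T$ has exact order $\log^2T$.*
3. *If the model is not a weighted exponential family, these three functions are linearly independent for all $\theta$ in a non-empty open subset of $(a,b)$.*

**Proof:** See Appendix A.5.

The condition in part 2 says that the curve $\theta\mapsto\log f(\cdot\mid\theta)$ has non-zero torsion. By contrast, ordinary exponential families are characterised by zero statistical curvature (Efron, 1975).

For a location model $\lambda(x,\theta)=h(x-\theta)$ on $\mathbb R$, the condition does not depend on $\theta$. If it fails, $h'$ solves a linear differential equation of order at most two with constant coefficients. Also $h'$ is strictly decreasing and changes sign, so it can neither oscillate nor tend to zero at either end of the line. This excludes complex characteristic roots, and non-zero roots that all have the same sign. The remaining solutions all have the form (3), which gives the following.

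**Corollary 4.** *For a location model, $EN_T=2\log T+O(1)$ if $h$ is, up to an additive constant, of one of the forms*

$$c_1x-c_2x^2,\qquad c_1x-c_2e^{px},\qquad -c_1e^{px}-c_2e^{-qx}\quad(pq>0).$$

*For every other location model satisfying our assumptions, $EN_T$ has exact order $\log^2T$.*

The first two are the Gaussian and log-gamma models, the only location models that are one-parameter exponential families (Ferguson, 1962). The third includes $f(x\mid\theta)\propto\exp\{-\cosh(x-\theta)\}$.

## 5 Profile Pruning

The lists $\mathcal I_T^\pm$ are appropriate if the pre-change parameter, or a constraint on the change, is to be supplied after pruning. If we only want the likelihood-ratio test, we can maximise out that parameter first. Let $\hat\theta_\tau$ maximise $\ell_\tau$ on $\Theta$, and put

$$F_\tau(v)=\ell_\tau(\hat\theta_\tau)-\ell_\tau(v),\qquad F_0=0.$$

The maximised log-likelihood with a change is $\max_v\{\ell_T(v)+\max_{\tau\le T}F_\tau(v)\}$. Let $\mathcal P_T$ be the set of $\tau\le T$ that uniquely maximise $F_\tau(v)$ for some $v\in\Theta$. Keeping $\mathcal P_T$ is the one-change case of the pruned dynamic programming of Rigaill (2015), and Romano et al. (2023) use a recursion of the same kind. We record its basic properties and then find its size.

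**Proposition 5.**

1. *We have $\max_{\tau\le T}F_\tau=\max_{\tau\in\mathcal P_T}F_\tau$. Updating $\mathcal P_T$ takes one likelihood maximisation, at most two root calculations, and an amortised constant number of curve evaluations.*
2. *Suppose each $v\in\Theta$ maximises $\lambda(x_v,\cdot)$ for some observation $x_v$, as in a location model. Then each $\tau<T$ in $\mathcal P_T$ is the unique maximum likelihood changepoint for some continuation of the data.*

**Theorem 6.** *For every model satisfying (A1)–(A3), $E|\mathcal P_T|\sim\log T$.*

**Proofs:** See Appendices A.6 and A.7.

By Proposition 5, a rule that must always recover the maximum likelihood changepoint in a location model cannot discard any past location in $\mathcal P_T$. The constant 1 in Theorem 6 is therefore optimal for these models.

## 6 Examples

We take $\Theta=[-b,b]$ and draw the data from a symmetric location model with $\theta^*=0$, so that $r(u)=-u$.

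First consider the logistic model, for which $\dot\lambda=\tanh\{(x-\theta)/2\}$. Every higher derivative is $1-\dot\lambda^2$ times a polynomial in $\dot\lambda$, which gives (A1) and (A2). Also $\partial_xg$ is at least a constant times $f(x\mid0)$, so $g(X;u,v)$ has a uniformly bounded density and (A3) holds. We have

$$g(x;-s,s)=\frac1s\log\frac{\cosh\{(x+s)/2\}}{\cosh\{(x-s)/2\}}.$$

This tends to 1 as $x\to\infty$, while its slope at zero, $\tanh(s/2)/s$, is strictly decreasing in $s$. So no two of these functions are proportional, $\psi$ is one-to-one, and $EN_T\sim(L/\pi)\log^2T$ with $L>0$.

Next let $h(x)=-x^2/2-x^4/4$, up to a constant. Here $\partial_xg\ge1$, and the assumptions hold. Since $g(x;-s,s)=(1+s^2)x+x^3$, the curve $\psi$ is an arc of a great circle, and $L=L_0$ is the angle between $x+x^3$ and $(1+b^2)x+x^3$. Applying the hull rule to the sufficient statistic $(x,x^2,x^3)$ gives a guarantee of order $\log^3T$. Only about $(L/\pi)\log^2T$ curves are needed to serve all parameter pairs, and about $\log T$ are needed for the test.

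## 7 Discussion

Under our assumptions, lists of logarithmic length serve every pre-change parameter, whatever the true parameter, exactly when the model is a weighted exponential family. The likelihood-ratio test itself needs only about $\log T$ locations in all the models we consider.

These results count curves rather than arithmetic operations. A curve can be evaluated in constant time if there is a finite-dimensional sufficient statistic. Otherwise, exact evaluation requires a pass through the data.

Our assumptions exclude discrete data and non-concave log-likelihoods, such as the Cauchy. When $\psi$ retraces itself we obtain the order of $EN_T$ but only bounds on its constant. We conjecture that the constant is then $L_0/\pi$.

# Appendices

## A Proofs

Below, $c$, $C$ and $\kappa$ are positive constants that depend only on the model and $P$, and may change from line to line. Sets of times are finite and non-empty.

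### A.1 Roots and their crossings

Put $w(x)=-\ddot\lambda(x,\theta^*)$, $W_A=\sum_Aw(x_t)$ and $W_\tau=W_{(0,\tau]}$. By (A1) with $j=3$, we have $cw\le-\ddot\lambda\le Cw$ near $\Theta$. Extend $\lambda(x,\cdot)$ from $\Theta$ to $\mathbb R$ by giving it second derivative $\chi\ddot\lambda-(1-\chi)w$, where $\chi$ is a smooth cut-off equal to 1 on $\Theta$. Since $g=\int_0^1\dot\lambda(x,u+s(v-u))\,ds$, on $\mathbb R^2$ we have

$$cw\le-\partial_ug,\ -\partial_vg\le Cw,$$

and each higher derivative of $g$ is $O(w)$.

By implicit differentiation, $r_A$ is smooth and decreasing, and each of its derivatives is bounded by a constant that does not depend on $A$ or the data. In particular the finite functions in (2) have a common Lipschitz constant $\Lambda\ge1$. The same holds for $r$, and symmetry gives $r'(\theta^*)=-1$.

Let $\xi_A=(G_A-|A|\mu)/\sqrt{|A|}$. By the Rosenthal and Sobolev inequalities, each moment of each $C^k$ norm of $\xi_A$ on a compact square is bounded uniformly in $A$.

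**Lemma 7.** *For $|A|=m$, $u,v\in\Theta$ and $\epsilon>0$:*

*(a) $P(|G_A(u,v)|\le\epsilon\sqrt m)\le C\epsilon^\kappa$;*

*(b) $P(|r_A(\theta^*)-v|\le\epsilon)\le C(\epsilon\sqrt m)^\kappa$;*

*(c) $P(|r_A(\theta^*)-\theta^*|\ge\epsilon)\le C/(m\epsilon^2)$ if $\epsilon\le b-a$.*

*Proof.* (a) Take $\epsilon\le1$. By (A3), each summand has probability at most $1/2$ of lying in any interval of some fixed length. The Kolmogorov–Rogozin inequality (Rogozin, 1961) says that the sum then has probability at most $C/\sqrt m$ of lying in any such interval. This gives the bound $C\max(\epsilon,m^{-1/2})$. Conditioning on all but one summand gives the bound $C(\epsilon\sqrt m)^\kappa$. Use the first if $m\ge1/\epsilon$ and the second otherwise.

(b) The event implies $|G_A(\theta^*,v)|\le CW_A\epsilon$. Put $e=\epsilon\sqrt m$. By Markov's inequality $P(W_A>me^{-1/2})\le Ce^{1/2}$. On the complement $|G_A(\theta^*,v)|\le Ce^{1/2}\sqrt m$, and (a) applies.

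(c) We have $r_A(\theta^*)\ge\theta^*+\epsilon$ exactly when $G_A(\theta^*,\theta^*+\epsilon)\ge0$. This sum has mean at most $-cm\epsilon$ and variance at most $Cm$, so Chebyshev's inequality applies. The other tail is similar. ∎

**Lemma 8.** *For disjoint $A,B$ and a closed interval $H\subseteq\Theta$, let $Z(H)$ be the number of common zeros of $G_A$ and $G_B$ in $H\times\Theta$. Then $EZ(\Theta)^2\le C$ and $EZ(H)\le C|H|^\kappa$.*

*Proof.* Let $|A|=m\le n=|B|$. The set $H_B=\{u\in H:r_B(u)\in\Theta\}$ is an interval determined by the data in $B$, and $Z(H)$ counts the zeros in $H_B$ of

$$\phi(u)=m^{-1/2}G_A(u,r_B(u))=\big(\xi_A-\sqrt{m/n}\,\xi_B\big)(u,r_B(u)).\tag{4}$$

The second equality uses $G_B(u,r_B(u))=0$. Hence each $C^k$ norm of $\phi$ on $H_B$ has uniformly bounded moments. At any point of $H_B$ determined by the data in $B$, Lemma 7(a) gives $P(|\phi|\le\epsilon)\le C\epsilon^\kappa$.

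We now use a standard argument (Azaïs and Wschebor, 2009, Chapter 3). Split $H_B$ into $N$ equal intervals. If $Z(H)\ge kN$, one of them contains $k$ zeros, and by Rolle's theorem $|\phi|\le\|\phi^{(k)}\|_\infty\{(b-a)/N\}^k$ at its midpoint. For a sufficiently large fixed $k$,

$$P(Z(H)\ge kN)\le P(\|\phi^{(k)}\|_\infty>N)+CN^{1+(1-k)\kappa}\le CN^{-3}.$$

This proves the first claim. If $Z(H)\ge1$, then $|\phi|\le\|\phi'\|_\infty|H|$ at the midpoint of $H_B$. Separating the case $\|\phi'\|_\infty>|H|^{-1/2}$ bounds the probability of this by $C|H|^\kappa$. The second claim follows by Cauchy–Schwarz. ∎

### A.2 Counting ties

A *line* will mean a fixed closed segment of $\Theta^2$ that is horizontal, vertical or on the diagonal. Each $G_A$ is strictly decreasing along a line, so the minimiser is non-decreasing along it. By Lemmas 7(a) and 8 and independence, the following holds almost surely.

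**(GP)** No two disjoint sets have a common zero on a given line, and no three disjoint sets have a common zero in $\Theta^2$.

A *tie* is a point $z$ together with minimisers $\tau_0<\dots<\tau_k$ at $z$. Its *blocks* are the sets $(\tau_{i-1},\tau_i]$. We consider ties on a line, with $k=1$, and *triple ties* in $\Theta^2$, with $k=2$.

**Lemma 9.** *(a) Let $\mathcal Z$ be a subset of the common zeros of $k$ blocks (on the line if $k=1$), determined by their data and unchanged by cyclic rotation of any block. The expected number of ties with $z\in\mathcal Z$ is*

$$\sum_{m_1+\dots+m_k\le T}\frac{E|\mathcal Z|}{m_1\cdots m_k},$$

*where each expectation is for independent samples of sizes $m_1,\dots,m_k$.*

*(b) On a line, consider ordered pairs of distinct ties at $z,z'$, the first having block length $m$. For any Borel set $S$, the expected number with $(m,z,z')\in S$ is*

$$\sum_{m+n\le T}\frac{P\{(m,z_A,z_B)\in S\}}{mn},$$

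*where $z_A,z_B$ are the zeros on the line, if both exist, for independent samples of sizes $m,n$.*

*Proof.* (a) Fix the block lengths and $\tau_0=i$. There is a tie at $z\in\mathcal Z$ exactly when each block has non-negative partial sums at $z$, and $i$ is the minimiser at $z$ for the sequence with the blocks deleted. That minimiser is unique by (GP). So, given the blocks, the probabilities of the second event sum to one over $i$.

By (GP), no proper non-empty subset of a block has sum zero at $z$. Exactly one rotation of each block therefore has non-negative partial sums, namely the one starting after its smallest partial sum. Averaging over rotations gives the formula.

(b) Suppose $(i,i+m]$ is the block of a tie at $z$. Before $z$ on the line all minimisers lie in $[0,i]$, and after $z$ they lie in $[i+m,T]$. The corresponding statement holds for the shortened sequence, whose minimiser at $z$ is $i$. So the other ties are exactly the ties of the shortened sequence. Repeat the proof of (a), weighting by the number of these with $(m,z,z')\in S$, and then apply (a) to the shortened sequence. ∎

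The number of minimisers on a line is one more than the number of ties. Its expectation is therefore

$$1+\sum_{m\le T}\frac1mP(G_m\text{ vanishes on the line}).\tag{5}$$

Reversing time exchanges minimisers and maximisers. So the same formulae hold for maximisers, and $EN_T=2E|\mathcal I_T^+|$. Applying (5) to the two parts of a vertical line, above and below the diagonal, and using Lemma 7(c), proves Proposition 1.

### A.3 The upper bound in Theorem 2

A *crossing* of $A$ and $B$ is a common zero $(u_0,v_0)$ in the interior of $\Delta$. It is *opening* for the order $(A,B)$ if $r_A<r_B$ immediately to the right of $u_0$. Crossings are finite in number, so each is opening for exactly one order. A *birth* of $\tau$ is a triple tie $\sigma<\tau<\sigma'$ at a crossing that is opening for $((\sigma,\tau],(\tau,\sigma'])$.

Suppose $\tau\in\mathcal I_T^+$ is not a minimiser anywhere on the boundary of $\Delta$. Take a leftmost point $(u_0,v_0)$ of the closure of the region of $\Delta$ where it is the unique minimiser. If $\underline r_\tau(u_0)<\overline r_\tau(u_0)$, then (2) shows that the region extends further left. Hence both equal $v_0$, and $\tau$ is the middle of a triple tie, with blocks $A,B$ say. Nearby points of the region have $u>u_0$ and $r_A(u)<v<r_B(u)$, so this is a birth.

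Let $c_{m,n}$ be the expected number of crossings for independent samples of sizes $m,n$. Lemma 9, with (5) for the three sides of $\Delta$, gives

$$E|\mathcal I_T^+|\le\frac12\sum_{m+n\le T}\frac{c_{m,n}}{mn}+O(\log T).\tag{6}$$

Now let $m\to\infty$ and $m/n\to0$, with $A=(0,m]$ and $|B|=n$. Put

$$\mathbb W_m(s)=m^{-1/2}\big(G_{\lfloor ms\rfloor}-\lfloor ms\rfloor\mu\big),\qquad0\le s\le1.$$

We view this as a function on a large compact square. The invariance principle holds for independent, identically distributed, centred, square-integrable variables in a separable Hilbert space (Kuelbs, 1973). Applying it in the Sobolev space $H^3\subset C^1$ shows that $\mathbb W_m$ converges to a $C^1$-valued Brownian motion $\mathbb W$. By Skorokhod representation, we may assume that this convergence is almost sure and uniform in $s$, and that $\sqrt{m/n}\,\xi_B\to0$ in $C^1$ almost surely.

Then $r_A$ and $r_B$ converge to $r$ in $C^1(\Theta)$. By (4), $\phi$ converges in $C^1(\Theta)$ to

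$$Y(u)=\mathbb W(1;u,r(u)).$$

On $J$ this is a centred Gaussian process with positive variance and correlation $\langle\psi_u,\psi_{u'}\rangle$. We use two standard facts about such processes (Azaïs and Wschebor, 2009, Chapters 1 and 3). By Bulinskaya's lemma its zeros are almost surely simple. By Rice's formula, for Borel $J'\subseteq J$,

$$E\,\#\{u\in J':Y(u)=0\}=\frac1\pi\int_{J'}\|\partial_u\psi_u\|\,du.\tag{7}$$

The ends of $J$ are almost surely not zeros, and they are the limits of the ends of $\{u:(u,r_B(u))\in\Delta\}$. So, for large $m$, crossings correspond one-to-one to zeros of $Y$ in $J$. Lemma 8 gives uniform integrability, and thus $c_{m,n}\to L/\pi$.

Finally, $\sum_{m+n\le T}1/(mn)\sim\log^2T$. For fixed $K$, the pairs with $\min(m,n)<K$ or $1/K<m/n<K$ contribute only $O(\log T)$ to this sum. Since $c_{m,n}$ is bounded and symmetric, (6) gives $E|\mathcal I_T^+|\le\{L/(2\pi)+o(1)\}\log^2T$. ∎

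### A.4 The lower bound in Theorem 2

For $u\in J$, define the bridge $\mathbb B_u(s)=\mathbb W(s;u,r(u))-sY(u)$. The family $(\mathbb B_u)$ is independent of $Y$.

**Lemma 10.** *Fix $u_0\in J_0$, and let $s^*\in(0,1)$ be the almost surely unique minimiser of $\mathbb B_{u_0}$. Almost surely, for all $u<u_0$ in $J$ and all $y\in\mathbb R$, the function $\mathbb B_u(s)+ys$ falls below its value at $s^*$ somewhere on each side of $s^*$.*

*Proof.* By time reversal it suffices to consider the right side. Rescale each $\mathbb W(\cdot\,;u,r(u))$ to a standard Brownian motion $\mathbb W_u$, and rescale $\mathbb B_u$ with it. Put $\rho_u=\langle\psi_u,\psi_{u_0}\rangle$, so that $\rho_u<1$ for $u<u_0$. Then $\mathbb V_u=\mathbb W_u-\rho_u\mathbb W_{u_0}$ defines a $C(J)$-valued Brownian motion independent of $\mathbb W_{u_0}$.

By Vervaat (1979), $e(h)=\mathbb B_{u_0}(s^*+h\bmod1)-\mathbb B_{u_0}(s^*)$ is a standard Brownian excursion. So $e(h)/\sqrt{h(1-h)}$ has the $\chi_3$ distribution for every $h$. By the reverse Fatou lemma, there are almost surely a finite $M$ and a sequence $h_k\downarrow0$, both determined by $\mathbb W_{u_0}$, with $1/M\le e(h_k)/\sqrt{h_k}\le M$.

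The increment of $\mathbb B_u(s)+ys$ over $[s^*,s^*+h_k]$, divided by $\sqrt{h_k}$, equals

$$\rho_u\frac{e(h_k)}{\sqrt{h_k}}+V_k(u)+o(1),\qquad V_k(u)=\frac{\mathbb V_u(s^*+h_k)-\mathbb V_u(s^*)}{\sqrt{h_k}}.$$

If $\rho_u=-1$, then $V_k(u)=0$ and this is eventually negative.

For the other values of $u$, condition on $\mathbb W_{u_0}$. By continuity, each $u$ with $|\rho_u|<1$ has a neighbourhood $U$ with $P\{\sup_U\mathbb V(1)<-M-1\}>0$. Countably many such neighbourhoods cover all these $u$. Each $V_k$ has the law of $\mathbb V(1)$, so with positive probability $\sup_UV_k<-M-1$ infinitely often. By Blumenthal's zero–one law this probability is one, which proves the lemma. ∎

Let $z$ be an opening crossing for an ordered pair of blocks. Rotate each block so that its partial sums at $z$ are non-negative, and join them in that order. Call $z$ *fresh* if the junction is not a minimiser for the joined sequence at any point of $\Delta$ strictly to the left of $z$. This property is unchanged by rotating the blocks. Let $f_{m,n}$ be the expected number of fresh crossings.

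If $\tau$ has a birth at $z$, then by (GP) there are only three minimisers at $z$. So $\tau$ is the unique minimiser between the two root curves just to the right of $z$, and $\tau\in\mathcal I_T^+$. Two fresh births of $\tau$ must have the same $u$, and hence the same $v=\underline r_\tau(u)$, so they coincide. Lemma 9 therefore gives

$$E|\mathcal I_T^+|\ge\sum_{m+n\le T}\frac{f_{m,n}}{mn}.\tag{8}$$

Return to the almost sure limit of Appendix A.3. By independence, Lemma 10 holds at each zero $u_0\in J_0$ of $Y$. Let $z_m$ be the corresponding crossing. We claim that it is fresh, for one of the two orders, for all large $m$.

Suppose that $Y'(u_0)<0$. Since $\phi$ has the sign of $r_A-r_B$, the crossing is eventually opening for $(A,B)$. If it is not fresh, the junction is a minimiser at some $z_m'=(u_m',v_m')\in\Delta$ to the left of $z_m$. This forces

$$r_A(u_m')\le v_m'\le r_B(u_m').$$

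As $\phi'<0$ on a fixed neighbourhood of $u_0$, the points $u_m'$ stay away from $u_0$. Monotonicity of $G_A$ also gives $|G_A(z_m')|\le\sqrt m\,|\phi(u_m')|$. If this happens infinitely often, then along a subsequence $z_m'\to(u',r(u'))$, with $u'\in J$ and $u'<u_0$, and $G_A(z_m')/\sqrt m\to y$ for some finite $y$.

For any $z$, and $s$ a multiple of $1/m$,

$$m^{-1/2}G_{ms}(z)=\mathbb W_m(s;z)-s\mathbb W_m(1;z)+s\,m^{-1/2}G_A(z).$$

This converges uniformly to $\mathbb B_{u_0}(s)$ at $z=z_m$, and to $\mathbb B_{u'}(s)+ys$ at $z=z_m'$. So the position $j_m$ at which $A$ is rotated satisfies $j_m/m\to s^*$. The junction immediately follows $x_1,\dots,x_{j_m}$, so $G_t(z_m')\ge G_{j_m}(z_m')$ for all $t\le j_m$. In the limit, $s^*$ minimises $\mathbb B_{u'}(s)+ys$ on $[0,s^*]$, contradicting Lemma 10.

If $Y'(u_0)>0$, use the order $(B,A)$. The junction then precedes $x_{j_m+1},\dots,x_m$, and we reach the same contradiction on $[s^*,1]$. This proves the claim.

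Fatou's lemma and (7) give $\liminf(f_{m,n}+f_{n,m})\ge L_0/\pi$ as $m\to\infty$ and $m/n\to0$. Summing in (8) as before yields $E|\mathcal I_T^+|\ge\{L_0/(2\pi)-o(1)\}\log^2T$. ∎

### A.5 Torsion and weighted exponential families

*Part 1.* For $u\ne v$, the function $\lambda(\cdot,v)-\lambda(\cdot,u)$ is not a multiple of $\omega$. Otherwise one density would dominate the other, so they would be equal, contrary to (A3). Hence $\alpha$ is one-to-one and $\gamma,\omega$ are linearly independent. Solving (3) at two suitable values of $x$ shows that $\alpha$ and $\beta$ are smooth, so $\alpha$ is strictly monotone.

For $u<v$, Cauchy's mean value theorem gives a $\theta\in(u,v)$ with

$$g(\cdot\,;\theta,\theta)=\frac{\alpha'(\theta)(v-u)}{\alpha(v)-\alpha(u)}\,g(\cdot\,;u,v).$$

The factor is non-negative, and is non-zero by (A3). Thus $\mathcal I_T^+$ is the set of minimisers on the diagonal. By Chebyshev's inequality, $G_m$ vanishes on the diagonal with probability $1-O(1/m)$. Now apply (5).

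*Part 2.* Put $D(u)=\|\psi_u-\psi_{a'}\|$. The first point at which $D$ attains any given value lies in $J_0$, so $L_0\ge\int_{J_0}|D'|\ge\max D$. If $L_0=0$, then $\psi$ is constant, and $g(\cdot\,;u,r(u))$ is a multiple of $\dot\lambda(\cdot,\theta^*)$ throughout $J$. So is its second derivative at $u=\theta^*$, which equals

$$\tfrac13\dddot\lambda(\cdot,\theta^*)+\tfrac12r''(\theta^*)\ddot\lambda(\cdot,\theta^*).$$

This contradicts linear independence.

*Part 3.* For $\theta\in(a,b)$, the functions $\dot\lambda$ and $\ddot\lambda$ are linearly independent. Otherwise $\dot\lambda(\cdot,\theta)$ would have constant sign. Strict concavity would then make $f(\cdot\mid\theta')<f(\cdot\mid\theta)$ almost everywhere for $\theta'$ on one side of $\theta$, which is impossible.

The set where all three derivatives are independent is open, because their Gram determinant is continuous. If it is empty, then $\dddot\lambda=p(\theta)\ddot\lambda+q(\theta)\dot\lambda$ in $L^2(P)$, with $p$ and $q$ continuous. By uniqueness for linear differential equations, $\dot\lambda(\cdot,\theta)$ stays in the span of $\gamma=\dot\lambda(\cdot,\theta^*)$ and $\omega=w$. Integrating in $\theta$ gives (3). ∎

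### A.6 Updating and minimality of the profile set

For $\sigma<\tau$, the function $F_\tau-F_\sigma$ is strictly convex. The maximiser of $F_\tau(v)$ is therefore unique for all but finitely many $v$, and the identity in Proposition 5 follows by continuity.

Each set $\{v:F_T(v)\le F_\sigma(v)\}$ is an interval containing $\hat\theta_T$, so their union over $\sigma<T$ is an interval. Thus $F_T$ replaces the old maximum only at the two ends of $\Theta$. Store the pieces of the maximum in order. At each end, delete the pieces that $F_T$ exceeds at both endpoints, and calculate at most one root. At most two pieces are added per iteration and each is deleted at most once. This proves part 1.

For part 2, let $\tau<T$ uniquely maximise $F_\tau(v)$, and append copies of $x_v$ up to time $T'$. The maximised log-likelihood for a change at $\sigma$, less $\ell_{T'}(v)$, is

$$F_\sigma(v)+\max_{v'}\sum_{\sigma<t\le T'}\{\lambda(x_t,v')-\lambda(x_t,v)\}.$$

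For $\sigma\ge T$, the second term is zero and $F_\sigma(v)\le F_T(v)<F_\tau(v)$. For $\sigma<T$, the second term tends to zero as $T'\to\infty$. Hence $\tau$ is eventually the unique maximiser. ∎

### A.7 The size of the profile set

Fix $0<\epsilon<1/20$, put $\eta=T^{-1/2+6\epsilon}$, and let $T$ be large. Call $\tau$ *early* if $\tau\le T^{1-8\epsilon}$, and *late* otherwise. Let $M_T$ be the maximum of $F_\tau(\theta^*)$ over early $\tau$.

**Localisation.** Since $F_\sigma(v)\ge(\hat\theta_\tau-v)G_\sigma(\hat\theta_\tau,v)$, with equality at $\sigma=\tau$, we have the following.

**(F1)** If $\tau$ maximises $F_\tau(v)$, it is a minimiser at $(\hat\theta_\tau,v)$ when $v>\hat\theta_\tau$, and a maximiser there when $v<\hat\theta_\tau$. Uniqueness carries over, and implies $v\ne\hat\theta_\tau$.

By Taylor's theorem,

$$\ell_\tau(\theta^*+h)-\ell_\tau(\theta^*)=h\dot\ell_\tau(\theta^*)-\zeta W_\tau h^2\quad\text{for some }\zeta\in[c,C].\tag{9}$$

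With the strong law and the law of the iterated logarithm, this shows that $M_T\to\infty$ almost surely.

By (A2), outside an event of probability $O(1/T)$, both $|\dot\ell_\tau(\theta^*)|$ and $|W_\tau-\tau Ew|$ are at most $T^\epsilon\sqrt\tau$ for all $\tau\le T$. The excluded event affects our expected counts by $O(1)$. Outside it, $W_\tau$ has order $\tau$ for $\tau\ge T^{3\epsilon}$, and (9) gives $F_\tau(\theta^*)\le T^{3\epsilon}$ for all $\tau$. It also gives the following.

**(F2)** Every late $\tau$ has $|\hat\theta_\tau-\theta^*|\le\eta$.

**(F3)** If an early $\tau$ maximises $F_\tau(v)$, then $|v-\theta^*|\le\eta$ and $F_\tau(\theta^*)\ge M_T-2$.

For (F2), note that $|\hat\theta_\tau-\theta^*|\le CT^\epsilon/\sqrt\tau$. For (F3), put $h=v-\theta^*$. If $|h|\ge T^{-1/2+2\epsilon}$, then $F_T(v)\ge cTh^2$, whereas every early $\sigma$ has

$$F_\sigma(v)\le T^{3\epsilon}+T^{1/2+\epsilon}|h|+CT^{1-8\epsilon}h^2=o(Th^2).$$

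So $|h|<T^{-1/2+2\epsilon}$, and then (9) gives $|F_\sigma(v)-F_\sigma(\theta^*)|\le1$ for every early $\sigma$.

**Reduction to a line.** Let $\Gamma=\{\theta^*\}\times\Theta$ and $\Sigma=[\theta^*-\eta,\theta^*+\eta]\times\Theta$. Call $\tau$ *exceptional* if it is the unique minimiser somewhere in $\Sigma$ but a minimiser nowhere on $\Gamma$, or if the same holds for maximisers.

For such a $\tau$, take a point nearest to $\Gamma$ in the closure of its region in $\Sigma$. As in Appendix A.3, this point is on the top or bottom edge of $\Sigma$, or else $\tau$ is the middle of a triple tie there. The edges contribute $O(1)$ on average, by (5) and Chebyshev's inequality. Triple ties contribute $O(\eta^\kappa\log^2T)$, by Lemmas 8 and 9. So there are $O(1)$ exceptional locations on average.

If a non-exceptional $\tau$ is the unique minimiser at $(u,v)\in\Sigma$, then (2) and the Lipschitz bound show that it is a minimiser at some $(\theta^*,v')\in\Gamma$ with $|v'-v|\le\Lambda\eta$. The same holds for maximisers.

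Write $R_m=r_{(0,m]}(\theta^*)$. For fixed $K$, Lemma 7(b) gives

$$\sum_{m\le T}\frac1mP(|R_m-\theta^*|\le K\eta)\le12\epsilon\log T+O(1).\tag{10}$$

**Late locations.** By (F1) and (F2), a late non-exceptional member of $\mathcal P_T$ is a minimiser on $\Gamma$ at some $v'\ge\theta^*-2\Lambda\eta$, or a maximiser at some $v'\le\theta^*+2\Lambda\eta$. By (5) and (10), there are at most $(1+12\epsilon)\log T+O(1)$ of these on average.

**Early locations.** Let $\tau\in\mathcal P_T$ be early and non-exceptional. By (F1), (F3) and the symmetry of $G$, it is a minimiser or maximiser on $\Gamma$ at some $v'$ within $\Lambda\eta$ of $\hat\theta_\tau$. By (5) and (10), those with $|\hat\theta_\tau-\theta^*|\le4\Lambda\eta$ number at most $24\epsilon\log T+O(1)$ on average.

Each of the others has $d<|\hat\theta_\tau-\theta^*|\le2d$ for one of the $O(\log T)$ values $d=2^{j+2}\Lambda\eta\le b-a$, $j\ge0$. Let $K_d$ count the minimisers and maximisers on the part of $\Gamma$ where $d/2\le|v'-\theta^*|\le3d$. By Lemma 7,

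$$\sum_m\frac1mP(d/2\le|R_m-\theta^*|\le3d)\le\sum_m\frac Cm\min\{(d\sqrt m)^\kappa,(md^2)^{-1}\}\le C.$$

The two parts of Lemma 9 then give $EK_d^2\le C$.

By (9) and (F3), the value $d$ can contribute only if

$$U_d:=\sup_{\tau\ge0}\{2d|\dot\ell_\tau(\theta^*)|-cd^2W_\tau\}\ge M_T-2.$$

A random walk whose steps have mean $-\nu<0$ and variance $s^2$ has expected supremum at most $s^2/(2\nu)$ (Kingman, 1962). Applying this for each sign of $\dot\ell_\tau$ gives $EU_d\le C$. Since $M_T\to\infty$, we have $P(U_d\ge M_T-2)\to0$ uniformly in $d$. By Cauchy–Schwarz,

$$\sum_dE\big[K_d\,\mathbf 1\{U_d\ge M_T-2\}\big]=o(\log T).$$

Altogether, $E|\mathcal P_T|\le(1+36\epsilon+o(1))\log T$.

**Lower bound.** Call a tie of minimisers at $(\theta^*,v_0)$ *isolated* if

- its block has length at most $T^{1-14\epsilon}$;
- $\theta^*+\eta<v_0<b-4\Lambda\eta$; and
- no other tie of minimisers on $\Gamma$ is within $4\Lambda\eta$ of it.

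Let $\tau$ be the later location of such a tie, and put $v=v_0+2\Lambda\eta$. By (2), $\tau$ is the unique minimiser at $(u,v)$ whenever $|u-\theta^*|\le\eta$. Any $\sigma$ maximising $F_\sigma(v)$ is late by (F3), and so equals $\tau$ by (F1) and (F2). Hence $\tau\in\mathcal P_T$.

Define isolated ties of maximisers symmetrically, with $a+4\Lambda\eta<v_0<\theta^*-\eta$. These also give members of $\mathcal P_T$. Different ties of the same kind give different locations. No $\tau<T$ arises from both kinds, because $g(x_{\tau+1};\theta^*,\cdot)$ is strictly decreasing.

By Lemmas 7 and 9(a), the expected number of ties of either kind that meet the first two conditions is $(1-14\epsilon)\log T+O(1)$. By Lemmas 7(b) and 9(b), the expected number of these that fail the third is at most

$$C\sum_{m\le T^{1-14\epsilon}}\ \sum_{n\le T}\frac{(\eta\sqrt m)^\kappa}{mn}\le CT^{-\epsilon\kappa}\log^2T=o(1).$$

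Thus $E|\mathcal P_T|\ge(1-14\epsilon)\log T-O(1)$. Since $\epsilon$ is arbitrary, this completes the proof of Theorem 6. ∎
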